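# On the Convergence Threshold of the Hyperbolic Augmented Lagrangian Method for Weakly Coupled Nash Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

The existing convergence theory of the Hyperbolic Augmented Lagrangian Algorithm (HALA) for generalized Nash equilibrium problems assumes that the whole primal sequence converges. We study how weakly the players must interact for this assumption to hold automatically. We consider feasible $N$-player games whose pseudo-gradient differs from the identity by a $\kappa$-Lipschitz map, where each player has at most $d$ affine constraints on his or her own variables.

The worst-case threshold is exponentially small in $d$. For every $d\ge 8$, we construct a two-player linear-quadratic game with linearly independent constraints and $\kappa\le 15\cdot 2^{-\lfloor d/2\rfloor}$ on which an exact run of HALA stays away from the feasible set forever. Conversely, if $\kappa\le(50Nd^{3/2}2^d)^{-1}$, then the primal iterates of every run with square-summable errors converge to the equilibrium, however degenerate the constraints are. The safeguarded augmented Lagrangian method converges on the same class for every $\kappa<1$.

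**Keywords:** Hyperbolic augmented Lagrangian; Nash equilibrium; weak coupling; convergence; counterexample; extended formulations.

## 1 Introduction

In a generalized Nash equilibrium problem (GNEP), each player $\nu=1,\dots,N$ controls a vector $x^\nu\in\mathbb R^{n_\nu}$ and faces the problem

$$P^\nu(x^{-\nu}):\quad \text{minimize}_{x^\nu}\ f^\nu(x)\quad\text{subject to}\quad g_i^\nu(x)\le0,\ i=1,\dots,m_\nu,$$

where $x^{-\nu}$ collects the choices of the rivals. An equilibrium is a point $x$ such that every $x^\nu$ solves $P^\nu(x^{-\nu})$.

Mallma Ramirez, Navarro Rojas and Ramos [12] recently adapted the Hyperbolic Augmented Lagrangian Algorithm (HALA) to this problem. Their results on optimality, feasibility and bounded multipliers [12, Theorem 6.1 and Propositions 6.6–6.8] all assume that the whole sequence $\{x^k\}$ converges. They need no such hypothesis for the safeguarded method of Kanzow and Steck [9].

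For a single player, HALA is analyzed in [11] for convex programs and in [5] for general nonlinear programs. Other smooth multiplier methods, with different updates, converge on monotone problems [2, 16]. We know of no published condition on a non-potential game that makes the HALA iterates converge.

The natural place to look for such a condition is among weakly coupled games. Suppose that $\nabla_{x^\nu}f^\nu(x)=x^\nu-p^\nu(x)$, where $p=(p^1,\dots,p^N)$ is $\kappa$-Lipschitz. Suppose also that player $\nu$ chooses from a nonempty polyhedron given by at most $d$ inequalities. For $\kappa<1$, the equilibrium is the fixed point of a contraction, whatever the polyhedra are. One might therefore expect HALA to converge once $\kappa$ is below some absolute constant. This is far from true, as the following results show.

1. For every $d\ge8$, there is a two-player linear-quadratic game with $\kappa\le15\cdot2^{-\lfloor d/2\rfloor}$ on which an exact run of HALA is bounded and has no feasible accumulation point (Theorem 5.1). The constraint gradients are linearly independent. Hence the feasibility results of [12] do not extend to accumulation points, even under exponentially weak coupling. This is a worst-case statement, and we do not claim that the run is stable under perturbations.

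2. Exponentially weak coupling is also sufficient. If $\kappa\le(50Nd^{3/2}2^d)^{-1}$, the primal iterates of every run with square-summable errors converge to the equilibrium (Theorem 4.1). The bound does not depend on the dimensions $n_\nu$ or on the conditioning of the constraints, and no Slater point is needed. The result extends to GNEPs in which the rivals translate each player's polyhedron by a map with a comparably small Lipschitz constant (Corollary 4.1).

3. The safeguarded method with vanishing errors converges on the same games for every $\kappa<1$ (Proposition 6.1). The two methods studied in [12] therefore tolerate exponentially different amounts of coupling.

Both main proofs borrow tools from other areas. The example uses the logarithmic-size lift of a regular polygon due to Ben-Tal and Nemirovski [4], in the reflection form of [8, 6]. Gärtner, Jaggi and Maria [7] used a deformed cube with a large planar shadow to obtain exponentially long solution paths in quadratic programming. The fact that a small rotation violates cyclic monotonicity only on long cycles goes back to Asplund [1]. The convergence proof uses maximal-volume bases [10, 13], Rockafellar's construction of a potential from cycle inequalities [14], a variation estimate in the manner of Young [18], and the extension theorem of Wells [17].

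Section 2 collects the tools, and Section 3 describes the games and the algorithm. The convergence theorem is proved in Section 4 and the example is built in Section 5. Section 6 treats the safeguarded method, and Section 7 discusses what remains open.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{proj}_C$ for the projection onto a closed convex set $C$, and $v_+$ for the componentwise positive part of $v$. The set of vectors in $\mathbb R^m$ with positive entries is $\mathbb R^m_{++}$.

## 2 Basic results and preliminaries

We use the following extension theorem of Wells [17]; see also [3].

**Theorem 2.1.** *Let $Z\subset\mathbb R^n$ be finite and $L>0$. Suppose that $\varphi:Z\to\mathbb R$ and $p:Z\to\mathbb R^n$ satisfy*

$$\varphi(z')-\varphi(z)\le\tfrac12\langle p(z)+p(z'),z'-z\rangle+\tfrac L4\|z'-z\|^2-\tfrac1{4L}\|p(z')-p(z)\|^2$$

*for all $z,z'\in Z$. Then there is a function $\Phi:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient such that $\Phi=\varphi$ and $\nabla\Phi=p$ on $Z$.*

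We also recall a standard fact on conjugates [15, Proposition 12.60]. Let $\nabla\Phi$ be $L$-Lipschitz with $L<1$, and put $\Theta=\frac12\|\cdot\|^2-\Phi$. Then the conjugate $\Theta^*$ is strongly convex with modulus $1/(1+L)$, and $\nabla\Theta^*=(\nabla\Theta)^{-1}$ is $1/(1-L)$-Lipschitz.

The next lemma is an error bound whose constant does not depend on the constraint matrix.

**Lemma 2.1.** *Let $g_i(x)=\langle a_i,x\rangle-b_i$ for $i=1,\dots,m$. Let $\lambda\in\mathbb R^m_{++}$ and $x=y-\sum_i\lambda_ia_i$. Then there is a possibly empty set $S\subset\{1,\dots,m\}$ such that $\{a_i\}_{i\in S}$ is linearly independent and*

$$\|x-\operatorname{proj}_{H_S}(y)\|^2\le m\sum_{i=1}^m|\lambda_ig_i(x)|,\qquad H_S:=\{z: g_i(z)=0,\ i\in S\}.$$

*Proof.* Fix $\epsilon>0$ and put

$$\gamma_i=|g_i(x)|+\epsilon,\qquad w_i=\sqrt{\lambda_i\gamma_i},\qquad \tilde a_i=\sqrt{\lambda_i/\gamma_i}\,a_i.$$

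Choose $S$ to maximize the Gram determinant of $\{\tilde a_i\}_{i\in S}$, where the empty set has determinant $1$. These vectors are linearly independent. Let $U$ be their span.

Adding a vector to a family multiplies the Gram determinant by the squared distance from that vector to the span of the family. By maximality, $\operatorname{dist}(\tilde a_j,U)\le1$ for $j\notin S$. Also by maximality, each $\tilde a_i$ with $i\in S$ is at distance at least $1$ from the span of the other selected vectors. Hence the dual basis $\{\tilde a_i^*\}_{i\in S}$ of $U$ satisfies $\|\tilde a_i^*\|\le1$.

Let $z=\operatorname{proj}_{H_S}(y)$, so that $z-y\in U$. The component of $x-z$ in $U^\perp$ equals that of $x-y=-\sum_jw_j\tilde a_j$, and so has norm at most $\sum_{j\notin S}w_j$. The component in $U$ is $\sum_{i\in S}\langle\tilde a_i,x-z\rangle\tilde a_i^*$, where

$$|\langle\tilde a_i,x-z\rangle|=\sqrt{\lambda_i/\gamma_i}\,|g_i(x)|\le w_i.$$

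Thus $\|x-z\|^2\le(\sum_iw_i)^2\le m\sum_i\lambda_i\gamma_i$. Now let $\epsilon\downarrow0$ along a sequence on which $S$ is constant. □

## 3 The HALA method for weakly coupled games

**Definition 3.1.** *Let $d\ge1$ and $0\le\kappa<1$. A game with $N$ players belongs to $\mathcal G(N,d,\kappa)$ if:*

*(A1) $\nabla_{x^\nu}f^\nu(x)=x^\nu-p^\nu(x)$ for every $\nu$, and $p=(p^1,\dots,p^N)$ is $\kappa$-Lipschitz;*

*(A2) for every $\nu$, we have $1\le m_\nu\le d$ and $g_i^\nu(x)=\langle a_i^\nu,x^\nu\rangle-b_i^\nu$, and the polyhedron $K_\nu\subset\mathbb R^{n_\nu}$ defined by these constraints is nonempty.*

We put $K=K_1\times\dots\times K_N$ and stack all constraints as $g(x)=A^\top x-b$. Each $f^\nu$ is convex in $x^\nu$, so the equilibria are the fixed points of the contraction $\operatorname{proj}_K\circ\,p$. There is exactly one, which we denote by $x^*$.

The method uses the functions

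$$L_H^\nu(x,\lambda^\nu;\rho)=f^\nu(x)+\sum_{i=1}^{m_\nu}\Big(\lambda_i^\nu g_i^\nu(x)+\sqrt{(\lambda_i^\nu g_i^\nu(x))^2+\rho^{-2}}\Big),$$

$$\mathbb V^\nu(x,\lambda^\nu;\rho)=\max_i\Big|\sqrt{(\lambda_i^\nu g_i^\nu(x))^2+\rho^{-2}}+\lambda_i^\nu g_i^\nu(x)-\rho^{-1}\Big|,$$

and the increasing bijection $h:\mathbb R\to(0,2)$ given by $h(t)=1+t/\sqrt{1+t^2}$. The following is [12, Algorithm 1], without abstract constraints or a stopping test.

**Algorithm 1 (HALA).** Choose $\lambda^{\nu,0}\in\mathbb R_{++}^{m_\nu}$, $\rho_{\nu,0}>0$, $\sigma_\nu\in(0,1)$ and $\tau_\nu>1$. For $k=1,2,\dots$:

1. Find $x^k$ such that $\nabla_{x^\nu}L_H^\nu(x^k,\lambda^{\nu,k-1};\rho_{\nu,k-1})+e^{\nu,k}=0$ for all $\nu$, where $e^k=(e^{\nu,k})_\nu$ is an error vector.

2. For all $\nu$ and $i$, set
$$\lambda_i^{\nu,k}=\lambda_i^{\nu,k-1}\,h\big(\rho_{\nu,k-1}\lambda_i^{\nu,k-1}g_i^\nu(x^k)\big).\tag{1}$$

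3. For each $\nu$, put $V_k^\nu=\mathbb V^\nu(x^k,\lambda^{\nu,k};\rho_{\nu,k-1})$. If $k=1$ or $V_k^\nu\le\sigma_\nu V_{k-1}^\nu$, set $\rho_{\nu,k}=\rho_{\nu,k-1}$. If not, choose $\rho_{\nu,k}\ge\tau_\nu\rho_{\nu,k-1}$.

A *run* is an infinite sequence generated in this way. It is *exact* if $e^k=0$ for all $k$. The multipliers remain positive. Given (1), Step 1 is equivalent to

$$x^k-p(x^k)+A\lambda^k+e^k=0.\tag{2}$$

The exact subproblem in Step 1 has a unique solution. Indeed, it asks for a fixed point of $p$ followed by the proximal map of a convex function, and this composition is a contraction.

**Definition 3.2.** *The threshold $\kappa^*(N,d)$ is the supremum of all $\kappa\in[0,1)$ with the following property: for every game in $\mathcal G(N,d,\kappa)$, every run of Algorithm 1 with $\sum_k\|e^k\|^2<\infty$ satisfies $x^k\to x^*$.*

## 4 Convergence analysis of the HALA method

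Throughout this section, we fix a run on a game in $\mathcal G(N,d,\kappa)$ with

$$\kappa\le\kappa_0:=\frac1{50Nd^{3/2}2^d},\qquad\text{and we put}\qquad L:=\frac1{5\sqrt d}.$$

Note that $\kappa\le L/20\le1/100$. We will show that the complementarity residual controls the distance from $x^k$ to a finite set. On that set, the game agrees with a potential game, whose dual function then serves as a Lyapunov function.

### 4.1 On the complementarity residual

Define

$$c_k:=\sum_{\nu,i}|\lambda_i^{\nu,k}g_i^\nu(x^k)|,\qquad D_k:=\sum_{\nu,i}(\lambda_i^{\nu,k}-\lambda_i^{\nu,k-1})\,g_i^\nu(x^k).$$

By (1), every term of $D_k$ is nonnegative. The next proposition is the only place where this section uses the test in Step 3.

**Proposition 4.1.** *There is a summable sequence $\delta_k\ge0$ such that $c_k\le6D_k+\delta_k$ for all $k\ge1$.*

*Proof.* It suffices to treat one player, so we drop $\nu$. Fix $k$ and write $\rho=\rho_{k-1}$. Let $c_{i,k}$ and $D_{i,k}$ be the terms that correspond to constraint $i$. We first show that

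$$c_{i,k}\ge1/\rho\quad\Longrightarrow\quad c_{i,k}\le3D_{i,k}.\tag{3}$$

With $t=\rho\lambda_i^{k-1}g_i(x^k)$, we have $\rho c_{i,k}=|t|h(t)$. For $t\le0$,

$$|t|h(t)=\frac{|t|}{\sqrt{1+t^2}\,(\sqrt{1+t^2}+|t|)}<1.$$

For $0<t\le1/\sqrt3$, we have $th(t)\le\sqrt3/2<1$. Hence $\rho c_{i,k}\ge1$ forces $t>1/\sqrt3$, and so $h(t)>3/2$. Then $D_{i,k}=(1-1/h(t))c_{i,k}\ge c_{i,k}/3$, which proves (3).

Let $w_k=\max_ic_{i,k}$. If $w_k\ge d/\rho$, two applications of (3) give

$$c_k\le3D_k+d/\rho\le3D_k+w_k\le6D_k.$$

Call the remaining indices $k$ *quiet*. Since $c_k\le dw_k$, it remains to prove that $w_k$ is summable over the quiet indices.

We have $V_k=\rho^{-1}\max_i|\chi(\rho\lambda_i^kg_i(x^k))|$, where $\chi(t)=\sqrt{1+t^2}+t-1$. As $\chi(0)=0$ and $\chi'=h$, every quiet index satisfies

$$h(-d)\,w_k\le V_k\le2w_k<2d/\rho_{k-1}.\tag{4}$$

Let $\bar\rho$ be a value taken by the penalty parameter. The indices $k$ with $\rho_{k-1}=\bar\rho$ form an interval. Remove its last element, if it has one. On what remains, Step 3 shows that $V_k$ decreases by at least the factor $\sigma$ at each step. By (4), the sum of $V_k$ over the quiet indices of the whole interval is therefore at most

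$$\frac{2d}{\bar\rho}\Big(\frac1{1-\sigma}+1\Big).$$

Successive values of $\bar\rho$ grow by at least the factor $\tau$, so these bounds have a finite sum. The first inequality in (4) completes the proof. □

Call $S=(S_1,\dots,S_N)$ a *label* if, for each $\nu$, the set $S_\nu$ indexes linearly independent constraints of player $\nu$. Let $H_S=H_{S_1}\times\dots\times H_{S_N}$, and let $x_S$ be the fixed point of the contraction $\operatorname{proj}_{H_S}\circ\,p$. The set $Z$ of all points $x_S$ has at most $2^{Nd}$ elements. We call them *rest points*. They need not be feasible.

**Proposition 4.2.** *For all $k\ge1$, we have $(1-\kappa)\operatorname{dist}(x^k,Z)\le\sqrt{dc_k}+\|e^k\|$.*

*Proof.* By (2), Lemma 2.1 applies to each player with $y=p^\nu(x^k)-e^{\nu,k}$. It yields a label $S$ with

$$\|x^k-\operatorname{proj}_{H_S}(p(x^k)-e^k)\|^2\le dc_k.$$

Projections are nonexpansive, so $\|x^k-x_S\|\le\sqrt{dc_k}+\|e^k\|+\kappa\|x^k-x_S\|$. □

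### 4.2 On the existence of a potential at the rest points

**Proposition 4.3.** *There is a function $\Phi$ with $L$-Lipschitz gradient such that $\nabla\Phi=p$ on $Z$.*

*Proof.* Put $\Gamma(z,z')=\frac12\langle p(z)+p(z'),z'-z\rangle$. We claim that every closed walk $z_0,z_1,\dots,z_T=z_0$ in $Z$ satisfies

$$\Big|\sum_{t=1}^T\Gamma(z_{t-1},z_t)\Big|\le\frac L5Q,\qquad Q:=\sum_{t=1}^T\|z_t-z_{t-1}\|^2.\tag{5}$$

A closed walk splits into simple cycles, so we may assume that $T\le2^{Nd}$. By repeating the last point, we may assume that $T=2^{Nd}$. Let $W$ be the maximum of $\sum\|z_t-z_s\|^2$ over all families of integer intervals $[s,t]\subset[0,T]$ with disjoint interiors.

We first bound $W$. Assign a label to each point of the walk, and fix a player $\nu$ and an interval $[s,t]$. Set $s_1=s$. Let $t_j$ be the last index in $[s,t]$ whose label has the same $\nu$-component as the label at $s_j$. If $t_j<t$, set $s_{j+1}=t_j+1$ and continue. No $\nu$-component is used twice, so there are at most $2^d$ blocks $[s_j,t_j]$.

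At both ends of a block, the strategy of player $\nu$ is the projection of $p^\nu$ onto the same affine subspace. Hence

$$\|z^\nu_{t_j}-z^\nu_{s_j}\|\le\kappa\|z_{t_j}-z_{s_j}\|.$$

The difference $z_t^\nu-z_s^\nu$ is the sum of the block increments and of the single steps between blocks. There are fewer than $2^{d+1}$ terms in total. Apply the Cauchy–Schwarz inequality, sum over a family attaining $W$, and then sum over $\nu$. This gives

$$W\le2^{d+1}(N\kappa^2W+Q).$$

Since $2^{d+1}N\kappa^2\le1/2$, we obtain $W\le2^{d+2}Q$.

Next, for any three points,

$$\Gamma(z,z')+\Gamma(z',z'')-\Gamma(z,z'')=\tfrac12\langle p(z')-p(z''),z'-z\rangle+\tfrac12\langle p(z')-p(z),z''-z'\rangle.$$

The absolute value of the right-hand side is at most $\frac\kappa2(\|z'-z\|^2+\|z''-z'\|^2)$. Deleting every second point of the walk therefore changes the sum in (5) by at most $\kappa W/2$, and the same holds at each later halving. After $Nd$ halvings, only $\Gamma(z_0,z_0)=0$ remains. The left-hand side of (5) is thus at most

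$$\tfrac12\kappa Nd\,W\le\kappa Nd\,2^{d+1}Q\le\tfrac L5Q,$$

which proves the claim.

Give the arc $(z,z')$ of the complete digraph on $Z$ the length $\Gamma(z,z')+\frac L5\|z'-z\|^2$. By (5), there is no cycle of negative length. The shortest-path distances $\varphi$ from a fixed vertex therefore satisfy

$$\varphi(z')-\varphi(z)\le\Gamma(z,z')+\tfrac L5\|z'-z\|^2.$$

Since $L/5\le L/4-\kappa^2/(4L)$, Theorem 2.1 applies. □

### 4.3 On the convergence of the whole sequence

**Theorem 4.1.** *Consider a game in $\mathcal G(N,d,\kappa)$ with $\kappa\le(50Nd^{3/2}2^d)^{-1}$. Every run of Algorithm 1 with $\sum_k\|e^k\|^2<\infty$ satisfies $x^k\to x^*$ and $\sum_kc_k<\infty$.*

*Proof.* Take $\Phi$ from Proposition 4.3, and put

$$\Theta=\tfrac12\|\cdot\|^2-\Phi,\qquad v^k=-A\lambda^k,\qquad E_k=\Theta^*(v^k)+\langle b,\lambda^k\rangle.$$

By the Fenchel inequality,

$$E_k\ge-\Theta(x^*)-\langle\lambda^k,g(x^*)\rangle\ge-\Theta(x^*),$$

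so $\{E_k\}$ is bounded below.

Let $\xi^k=\nabla\Theta^*(v^k)-x^k$. By (2), we have $v^k-\nabla\Theta(x^k)=\nabla\Phi(x^k)-p(x^k)+e^k$. The map $\nabla\Phi-p$ is $(L+\kappa)$-Lipschitz and vanishes on $Z$. Moreover, $(L+\kappa)/((1-L)(1-\kappa))\le4L/3$. Proposition 4.2 therefore gives

$$\|\xi^k\|\le\frac{(L+\kappa)\operatorname{dist}(x^k,Z)+\|e^k\|}{1-L}\le\frac4{15}\sqrt{c_k}+2\|e^k\|.$$

In particular, $\|\xi^k\|^2\le c_k/7+8\|e^k\|^2$.

Write $\Delta v^k=v^k-v^{k-1}$, and note that $\langle x^k,\Delta v^k\rangle+\langle b,\lambda^k-\lambda^{k-1}\rangle=-D_k$. The strong convexity of $\Theta^*$ and Proposition 4.1 yield

$$\begin{aligned}E_k-E_{k-1}&\le-D_k+\langle\xi^k,\Delta v^k\rangle-\tfrac13\|\Delta v^k\|^2\\&\le-D_k+\|\xi^k\|^2-\tfrac1{12}\|\Delta v^k\|^2\\&\le-\tfrac1{42}c_k-\tfrac1{12}\|\Delta v^k\|^2+\tfrac16\delta_k+8\|e^k\|^2.\end{aligned}$$

The last two terms are summable. Hence $\sum_kc_k<\infty$ and $\Delta v^k\to0$.

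By (2), $(1-\kappa)\|x^k-x^{k-1}\|\le\|\Delta v^k\|+\|e^k-e^{k-1}\|\to0$. By Proposition 4.2, $\operatorname{dist}(x^k,Z)\to0$. Since $Z$ is finite, $\{x^k\}$ converges to some point $\bar x$.

If $g_i^\nu(\bar x)>0$, then $\lambda_i^{\nu,k}$ is eventually increasing by (1). This contradicts $c_k\to0$, so $\bar x\in K$. Finally, for every $z\in K$,

$$\langle x^k-p(x^k)+e^k,z-x^k\rangle=\langle\lambda^k,g(x^k)-g(z)\rangle\ge-c_k.$$

In the limit, we obtain $\bar x=\operatorname{proj}_K(p(\bar x))$, that is, $\bar x=x^*$. □

The theorem also covers GNEPs with moving polyhedra.

**Corollary 4.1.** *In Definition 3.1, replace the constraints by $g_i^\nu(x)=\langle a_i^\nu,x^\nu-q^\nu(x^{-\nu})\rangle-b_i^\nu$. Suppose that the Lipschitz constants of $p$ and $q=(q^1,\dots,q^N)$ add up to at most $\kappa_0/2$. Then the primal iterates of every run with $\sum_k\|e^k\|^2<\infty$ converge to a generalized Nash equilibrium.*

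*Proof.* The map $x\mapsto\tilde x=x-q(x)$ is a bijection with a $2$-Lipschitz inverse. Hence $\tilde p(\tilde x):=p(x)-q(x)$ is $\kappa_0$-Lipschitz. In the new variable, the constraints read $A^\top\tilde x-b\le0$, and (2) holds with $\tilde p$ in place of $p$.

The proof of Theorem 4.1 uses only (1), (2), Step 3 and the Lipschitz bound. It therefore shows that $\tilde x^k$ tends to the fixed point of $\operatorname{proj}_K\circ\,\tilde p$. The corresponding point $x$ satisfies $x^\nu=\operatorname{proj}_{q^\nu(x^{-\nu})+K_\nu}(p^\nu(x))$ for all $\nu$, so it is an equilibrium. □

## 5 A game on which the HALA method does not converge

When the penalty parameter is very large, rule (1) nearly doubles the multiplier of a violated constraint. It can multiply the multiplier of a nearly active constraint by any factor in $(0,2)$. We first construct a periodic orbit of this limiting rule, and then perturb it into an exact run.

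Throughout this section, $d\ge8$ and

$$r=\lfloor d/2\rfloor,\qquad T=2^r,\qquad\alpha=\frac{2\pi}T,\qquad\beta=\frac{2\sin\alpha}{2\cos\alpha-1}.$$

Since $\alpha\le\pi/8$, we have $0<\beta\le2\alpha/0.84<15\cdot2^{-r}$. Let $J$ be the counterclockwise rotation of $\mathbb R^2$ by $\pi/2$. Put $\omega(t)=(\cos t,\sin t)$ and $z_k=\omega((k+\frac12)\alpha)$ for $k\in\mathbb Z$.

### 5.1 On a periodic orbit of the limiting rule

The following lemma is the reflection construction of [4, 8, 6]. We include a proof because we need the precise vertex structure.

**Lemma 5.1.** *There are affine functions $\ell_1,\dots,\ell_{2r}$ on $\mathbb R^r=\mathbb R^2\times\mathbb R^{r-2}$ such that $P=\{u:\ell(u)\ge0\}$ is a polytope with exactly $T$ vertices, of the form $\bar u^k=(z_k,y_k)$ for $k=0,\dots,T-1$. At each vertex, exactly $r$ of the functions vanish, and their gradients are linearly independent. Each $\ell_i$ vanishes at some vertex.*

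*Proof.* Let $\mathbf n_j=\omega(2^{j-1}\alpha-\pi/2)$. For $s\in\mathbb R^r$, define $\zeta_0=z_0$ and $\zeta_j=\zeta_{j-1}-2s_j\mathbf n_j$. Impose the $2r$ affine inequalities

$$0\le s_j\le\langle\mathbf n_j,\zeta_{j-1}\rangle,\qquad j=1,\dots,r.$$

Let $P_j\subset\mathbb R^j$ be defined by the first $j$ pairs. We show by induction that $P_j$ is a polytope whose vertices are the $2^j$ points at which exactly one inequality of each pair is tight, and that $\zeta_j$ maps these vertices bijectively onto $\{z_0,\dots,z_{2^j-1}\}$. The case $j=0$ is trivial.

For $0\le k<2^{j-1}$,

$$\langle\mathbf n_j,z_k\rangle=\sin\big((2^{j-1}-k-\tfrac12)\alpha\big)>0,$$

because the angle lies in $(0,\pi)$. The upper bound on $s_j$ is therefore positive on $P_{j-1}$, and $P_j$ has two vertices over each vertex of $P_{j-1}$. At the lower one, $\zeta_j=\zeta_{j-1}=z_k$. At the upper one, $\zeta_j$ is the reflection of $z_k$ in the line at angle $2^{j-1}\alpha$, which is $z_{2^j-1-k}$. This completes the induction.

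At each vertex of $P_r$, the tight inequalities form a nonsingular triangular system. The affine map $\zeta_r:\mathbb R^r\to\mathbb R^2$ is onto, so we can take it as the first two coordinates of an affine coordinate system. □

Extend $\bar u^k$ periodically to $k\in\mathbb Z$, and let $I_k=\{i:\ell_i(\bar u^k)=0\}$. Let $B$ be the matrix with columns $\nabla\ell_i$, and define $M(z,y)=(z+\beta Jz,y)$. On bounded two-sided sequences, we use the invertible operator

$$(\mathcal D\lambda)^k=2\lambda^{k-1}-\lambda^k,\qquad(\mathcal D^{-1}\mu)^k=\sum_{j\ge1}2^{-j}\mu^{k+j}.$$

**Proposition 5.1.** *The polytope in Lemma 5.1 can be chosen so that there is a $T$-periodic sequence $\bar\lambda^k\in\mathbb R^{2r}_{++}$ satisfying*

$$M\bar u^k+B\bar\lambda^k=0,\qquad\bar\lambda_i^k<2\bar\lambda_i^{k-1}\ \ (i\in I_k),\qquad\bar\lambda_i^k=2\bar\lambda_i^{k-1}\ \ (i\notin I_k).$$

*Proof.* Replace $P$ by its image under $(z,y)\mapsto(z,\eta y)$, where $\eta>0$. This preserves the conclusions of Lemma 5.1.

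By the choice of $\beta$, we have $2z_{k-1}-z_k=(2\cos\alpha-1)(z_k-\beta Jz_k)$. The planar component of $M(2\bar u^{k-1}-\bar u^k)$ is therefore $\gamma z_k$, where $\gamma=(2\cos\alpha-1)(1+\beta^2)>0$. Consequently,

$$\langle M(2\bar u^{k-1}-\bar u^k),\bar u^k-\bar u^j\rangle=\gamma\big(1-\cos((k-j)\alpha)\big)+O(\eta^2).$$

Fix $\eta$ so small that this is positive whenever $j\not\equiv k\pmod T$. Then $\bar u^k$ is the unique maximizer of $\langle M(2\bar u^{k-1}-\bar u^k),\cdot\rangle$ over $P$.

There is a unique vector $\mu^k$ supported on $I_k$ such that

$$M(2\bar u^{k-1}-\bar u^k)=-B\mu^k.\tag{6}$$

For $i\in I_k$, consider the edge at $\bar u^k$ on which $\ell_i$ increases and the other functions indexed by $I_k$ vanish. The linear function above strictly decreases along this edge, so $\mu_i^k>0$.

Put $\bar\lambda=\mathcal D^{-1}\mu$. Its entries are positive, because each $i$ belongs to some $I_k$. Applying $\mathcal D^{-1}$ to (6) gives the first assertion. The other two follow from $\mathcal D\bar\lambda=\mu$. □

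### 5.2 On exact runs near the orbit

We now fix this polytope. For $\varepsilon\in(0,1]$, consider two players with variables $x^\nu=(u^\nu,w^\nu)\in\mathbb R^r\times\mathbb R^{2r}$, where $u^\nu=(z^\nu,y^\nu)$. Their data are

$$\begin{gathered}f^1(x)=\tfrac12\|x^1\|^2+\beta\langle z^1,Jz^2\rangle,\qquad f^2(x)=\tfrac12\|x^2\|^2-\beta\langle z^1,Jz^2\rangle,\\g_i^\nu(x)=\ell_i(u^\nu)-\varepsilon w_i^\nu\le0,\qquad i=1,\dots,2r.\end{gathered}\tag{7}$$

Note that the constraints reverse the inequalities defining $P$. The variables $w^\nu$ make the constraints feasible and their gradients linearly independent. The game belongs to $\mathcal G(2,d,\beta)$.

We look for runs in which both players have the strategy $(u^k,\varepsilon\lambda^k)$, the multiplier $\lambda^k$ and the penalty parameter $\rho_k$. For such sequences, (1) and (2) with $e^k=0$ reduce to

$$Mu^k+B\lambda^k=0,\qquad\lambda_i^k=\lambda_i^{k-1}h(\rho_{k-1}t_i^k),\qquad t_i^k:=\lambda_i^{k-1}\big(\ell_i(u^k)-\varepsilon^2\lambda_i^k\big).\tag{8}$$

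**Proposition 5.2.** *There is a constant $C$, depending only on $d$, such that the following holds for all sufficiently small $\varepsilon,\theta>0$. For every sequence $\{\rho_k\}_{k\in\mathbb Z}$ with $\rho_k\ge1/\theta$, system (8) has a solution with positive multipliers and*

$$\sup_{k\in\mathbb Z}\|(u^k,\lambda^k)-(\bar u^k,\bar\lambda^k)\|\le C(\varepsilon+\theta).$$

*Proof.* Put $\theta_k=1/\rho_k$. Near the periodic orbit, (8) is equivalent to

$$\begin{aligned}Mu^k+B\lambda^k&=0,\\\ell_i(u^k)&=\varepsilon^2\lambda_i^k+\frac{\theta_{k-1}}{\lambda_i^{k-1}}\,h^{-1}\Big(\frac{\lambda_i^k}{\lambda_i^{k-1}}\Big)&&(i\in I_k),\\2\lambda_i^{k-1}-\lambda_i^k&=\lambda_i^{k-1}\Big(1-\frac{t_i^k}{\sqrt{(t_i^k)^2+\theta_{k-1}^2}}\Big)&&(i\notin I_k).\end{aligned}$$

The left-hand sides are affine and vanish on the orbit. With $\Delta=(u-\bar u,\lambda-\bar\lambda)$, the system therefore has the form $\mathcal L\Delta=\mathcal R(\Delta)$. Here $\mathcal L$ is a linear operator on bounded two-sided sequences with the supremum norm, and it does not depend on $\varepsilon$ or $\{\theta_k\}$.

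We check that $\mathcal L$ has a bounded inverse. Let bounded right-hand sides be given, and write $\Delta=(\Delta_u,\Delta_\lambda)$.

- The second group of equations determines $\Delta_u^k$, because the columns of $B$ indexed by $I_k$ form a basis.
- The third group prescribes the entries of $(\mathcal D\Delta_\lambda)^k$ outside $I_k$.
- The first group is equivalent to its image under $\mathcal D$. This image prescribes $B(\mathcal D\Delta_\lambda)^k$, and so determines the entries in $I_k$.

Applying $\mathcal D^{-1}$ then gives $\Delta_\lambda$. Only finitely many matrices are inverted, so $\mathcal L^{-1}$ is bounded.

Restrict $\Delta$ to a fixed, sufficiently small closed ball about zero, and let $\varepsilon$ be small. By Proposition 5.1 and periodicity, all $\lambda_i^k$ and all $t_i^k$ with $i\notin I_k$ lie in a compact subset of $(0,\infty)$. The ratios $\lambda_i^k/\lambda_i^{k-1}$ with $i\in I_k$ lie in a compact subset of $(0,2)$.

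Each component of $\mathcal R$ is thus one of finitely many smooth functions of $(\Delta^{k-1},\Delta^k,\varepsilon,\theta_{k-1})$. These functions vanish identically when $\varepsilon=\theta_{k-1}=0$. Hence the supremum norm and the Lipschitz constant of $\mathcal R$ on the ball are both $O(\varepsilon+\theta)$. For small $\varepsilon$ and $\theta$, the map $\mathcal L^{-1}\mathcal R$ is a contraction of the ball into itself, and its fixed point is the required solution. □

It remains to make the penalty sequence agree with Step 3.

**Theorem 5.1.** *For every $d\ge8$, there is a finite set $\Sigma_d$ with the following property. Let $\sigma\in(0,1)\setminus\Sigma_d$, $\tau>1$ and $\rho_0>0$. Then there is a game in $\mathcal G(2,d,15\cdot2^{-\lfloor d/2\rfloor})$ such that:*

*(a) the objectives are quadratic, and the constraint gradients of each player are linearly independent;*

*(b) the exact run of Algorithm 1 with $\sigma_\nu=\sigma$, $\rho_{\nu,0}=\rho_0$ and all initial multipliers equal to $1$, in which each penalty increase is by the factor $\tau_\nu=\tau$, satisfies*

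$$\operatorname{dist}(x^k,K)\ge1\quad\text{for all }k\ge1.$$

*Along this run, $\{x^k\}$ and $\{\lambda^k\}$ are bounded and $\rho_{\nu,k}\to\infty$.*

*Proof.* The sequence $\bar V_k=2\max_i\bar\lambda_i^k\ell_i(\bar u^k)$ is positive and periodic. Let $\Sigma_d$ be the finite set of ratios $\bar V_k/\bar V_{k-1}$.

For a large number $R$, put $\rho'_k=R^2\rho_0$ for $k\le1$. For $k\ge2$, put

$$\rho'_k=\begin{cases}\rho'_{k-1}&\text{if }\bar V_k<\sigma\bar V_{k-1},\\\tau\rho'_{k-1}&\text{if }\bar V_k>\sigma\bar V_{k-1}.\end{cases}$$

The second case occurs in every period, so $\rho'_k\to\infty$.

Apply Proposition 5.2 to this sequence. As $\varepsilon\to0$ and $R\to\infty$, the quantities $V_k^\nu$ of the resulting solution tend to $\bar V_k$, uniformly in $k$. Since $\sigma\notin\Sigma_d$, the numbers $|\bar V_k-\sigma\bar V_{k-1}|$ have a positive minimum. For small $\varepsilon$ and large $R$, every test in Step 3 therefore has the prescribed outcome. The solution is then the exact run on game (7) started from $\lambda^0$ and $\rho'_0$.

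For the same parameters,

$$\max_ig_i^\nu(x^k)\ge\tfrac12\min_j\max_i\ell_i(\bar u^j)>0.$$

The constraint gradients are bounded uniformly in $\varepsilon\le1$. Hence $\operatorname{dist}(x^k,K)\ge c$ for some $c>0$ that depends only on $d$. We may assume that $R\ge1/c$.

Two rescalings finish the proof. First, replace $g(x)$ by $Rg(x/R)$. This turns the run $(x^k,\lambda^k,\rho'_k)$ into the run $(Rx^k,R\lambda^k,\rho'_k/R^2)$. The new run starts with the penalty parameter $\rho_0$ and stays at distance at least $1$ from the feasible set.

Second, multiply each constraint by its initial multiplier, and divide the corresponding multipliers by the same number. The products $\lambda_i^\nu g_i^\nu$ do not change, so neither do the primal iterates or the tests. All initial multipliers become $1$. Neither rescaling changes the objectives. □

**Remark 5.1.** In this run, $L_H^\nu(x^k,\lambda^{\nu,k-1};\rho_{\nu,k-1})$ is bounded. Every accumulation point is infeasible, and no nontrivial combination of the constraint gradients vanishes. Thus the conclusions of [12, Propositions 6.6(b) and 6.7] fail at *every* accumulation point, although all their hypotheses other than the convergence of $\{x^k\}$ hold.

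Adding uncoupled players does not affect the run. Theorems 4.1 and 5.1 therefore give the following bounds.

**Corollary 5.1.** *For all $N\ge2$ and $d\ge8$,*

$$\frac1{50Nd^{3/2}2^d}\le\kappa^*(N,d)\le15\cdot2^{-\lfloor d/2\rfloor}.$$

*In particular, $\kappa^*(N,d)=2^{-\Theta(d)}$ as $d\to\infty$ whenever $N$ grows at most exponentially in $d$. The same bounds hold if Definition 3.2 is restricted to exact runs.*

## 6 The safeguarded augmented Lagrangian method

For comparison, consider the method of [9] in the form of [12, Algorithm 2]. At iteration $k$, player $\nu$ adds to $f^\nu$ the convex penalty

$$\psi_{\nu,k}(x^\nu)=\frac1{2\rho}\|(\hat\lambda+\rho g^\nu(x))_+\|^2,\qquad\rho=\rho_{\nu,k-1},$$

where $\hat\lambda\ge0$ is chosen from a fixed bounded set. The new multiplier is $\lambda^{\nu,k}=(\hat\lambda+\rho g^\nu(x^k))_+$. The test in Step 3 uses $\|\min\{-g^\nu(x^k),\lambda^{\nu,k}\}\|_\infty$ in place of $V_k^\nu$. The following result uses only standard penalty arguments.

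**Proposition 6.1.** *For every game in $\mathcal G(N,d,\kappa)$ with $\kappa<1$, every run of the safeguarded method with $e^k\to0$ satisfies $x^k\to x^*$.*

*Proof.* Put $y^{\nu,k}=p^\nu(x^k)-e^{\nu,k}$. Then $x^{\nu,k}$ is the image of $y^{\nu,k}$ under the proximal map of $\psi_{\nu,k}$. We have $\psi_{\nu,k}\ge0$ everywhere and $\psi_{\nu,k}\le\|\hat\lambda\|^2/(2\rho)$ on $K_\nu$, so these proximal maps are uniformly bounded at the origin. They are also nonexpansive. Hence $\|x^k\|\le C+\kappa\|x^k\|$ for some constant $C$, and $\{x^k\}$ is bounded.

Let $\bar x$ be an accumulation point, and fix $\nu$. We show that $\bar x^\nu=\operatorname{proj}_{K_\nu}(p^\nu(\bar x))$.

(a) If $\{\rho_{\nu,k}\}$ is bounded, then $\{\lambda^{\nu,k}\}$ is bounded and $\min\{-g^\nu(x^k),\lambda^{\nu,k}\}\to0$. Passing to a further subsequence gives the KKT conditions of the projection.

(b) If $\rho_{\nu,k}\to\infty$, we use that every $z\in K_\nu$ satisfies

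$$\|x^{\nu,k}-y^{\nu,k}\|^2+\rho\|g^\nu(x^k)_+\|^2\le\|z-y^{\nu,k}\|^2+\|\hat\lambda\|^2/\rho.$$

In the limit, $\bar x^\nu\in K_\nu$ and $\|\bar x^\nu-p^\nu(\bar x)\|\le\|z-p^\nu(\bar x)\|$.

Thus every accumulation point equals $x^*$. □

## 7 Conclusions and remarks

For games satisfying (A1) and (A2), the convergence hypothesis in the HALA theory of [12] can be replaced by a bound on the coupling. If that bound is to depend only on $N$ and $d$, it must be exponentially small in the number $d$ of constraints per player, already for two players. The number of players costs only a linear factor in our sufficient condition. The safeguarded method needs neither restriction.

Both bounds come from counting active sets. With $d$ constraints, a player can be led around a circle in about $2^{d/2}$ small steps, and a rotation of comparable size cancels the progress made at each step. On the other hand, a player has at most $2^d$ active sets, which limits how finely any cycle can be subdivided.

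Three questions remain open. First, for fixed $N$, our bounds place $\log_2(1/\kappa^*)$ between $d/2-O(1)$ and $d+O(\log d)$, and we do not know the correct coefficient of $d$. Second, the example uses badly conditioned constraints whose scaling is tuned to the initial multipliers. It rules out stronger global convergence theorems, but it does not describe the behavior from typical starting points or under rounding errors. Third, Lemma 2.1 relies on affine constraints, and we do not know whether convex nonlinear constraints admit a positive threshold that depends only on $N$ and $d$.
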